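# Monte Carlo Tree Search with Entropy Exploration Is Quasi-Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

Boltzmann variants of Monte-Carlo Tree Search (MCTS), such as MENTS and DENTS, back up the entropy of their search policy in order to find rewards that UCT misses. Their known guarantees contain unspecified constants and do not show that the entropy helps. We determine how much it helps. With the best parameters and recommendation rule, DENTS needs $S^{(1+o(1))(2+\ln(1/\varepsilon))}$ trials to reach simple regret $\varepsilon$ on the worst stochastic tree with $S$ states. This is polynomial for each fixed accuracy, at any depth, but the degree is unbounded. The optimum is attained with the entropy weight equal to the temperature. Any fixed smaller ratio, and any fixed schedule that decays the ratio to zero, requires exponentially many trials. Other entropy functions and adaptive temperatures still require $S^{\Omega(\ln(1/\varepsilon))}$ trials. The loss comes from averaging entropies over random transitions, and changing that one backup gives an algorithm polynomial in both $S$ and $1/\varepsilon$.

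## 1 Introduction

An MCTS algorithm can recommend a good policy only if its trials reach the rewards of that policy. UCT [1] can take super-exponentially long to do so, even on a tree that is a single chain [2, 3]. Maximum ENtropy Tree Search (MENTS) [4] and its relatives [5, 6] respond by steering trials towards subtrees of high entropy. Painter, Baioumy, Hawes and Lacerda [7] observed that entropy can bias the recommendation. Their Decaying ENtropy Tree Search (DENTS) uses entropy only to explore, and their Boltzmann Tree Search (BTS) omits it.

Painter et al. bound the simple regret of both algorithms after $n$ trials by $C\exp(-kn)$. The proof is the same with and without entropy. It uses a minimum action probability at every level, so the resulting $k$ is exponentially small in the depth. Their experiments suggest that entropy helps considerably with sparse rewards. In reinforcement learning, on the other hand, Boltzmann exploration and soft Q-learning are standard examples of exponentially slow exploration [8, 9]. It has therefore been unclear whether entropy lets a tree search run in time polynomial in the size of the tree.

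We answer this question with matching bounds. On trees with $S$ states and returns in $[0,1]$, the number of trials that optimally tuned DENTS needs for simple regret $\varepsilon$ is
$$S^{(1+o(1))\,(2+\ln(1/\varepsilon))}.$$
After $S^x$ trials, its worst-case simple regret tends to $\min(1,e^{2-x})$.

Our contributions are: (1) showing that BTS, and DENTS with a decaying entropy weight, need exponentially many trials; (2) proving a quasi-polynomial lower bound for every temperature schedule and a general class of entropy functions; (3) proving a matching upper bound for DENTS without decay, which to our knowledge is the first guarantee for these algorithms that is polynomial in $S$ at fixed accuracy; and (4) giving a one-line change to DENTS that makes it fully polynomial.

## 2 Background

### 2.1 Markov Decision Processes

A finite-horizon MDP has an initial state $s_0$, action sets $\mathcal A(s)$, transition probabilities $p(s'|s,a)$ and rewards $R(s,a)\ge0$. Terminal states have no actions. As in [7], a state is identified with the trajectory leading to it, so the MDP is a tree.

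For $S\ge2$, let $\mathfrak M_S$ contain the tree MDPs with at most $S$ states in which every trajectory has total reward at most $1$. Let $H$ be an upper bound on the number of actions in a trajectory; $H=S$ is always valid. We write $V^\psi$ for the value of a policy $\psi$ at $s_0$, and $V^*$ for the optimal value.

### 2.2 Monte-Carlo tree search

The search tree starts as $\{s_0\}$. A trial follows the current search policy $\pi$ from $s_0$ until it reaches a terminal state or a state outside the search tree. A new state is added to the tree, and its value is initialised either to zero or to the return of one uniformly random rollout. Our results hold for both choices.

The counts $N(s)$ and $N(s,a)$ record trials and exclude rollouts. A pair $(s,a)$ is *tried* if $N(s,a)\ge1$, and then $\hat p(s'|s,a)=N(s')/N(s,a)$. A state is *expanded* if one of its pairs has been tried.

**DENTS.** The search policy of DENTS [7] is
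$$\pi(a|s)=(1-\lambda_s)\rho(a|s)+\frac{\lambda_s}{|\mathcal A(s)|},\qquad \rho(a|s)\propto\exp\left(\frac{\hat Q(s,a)+\beta\,\mathcal H_Q(s,a)}{\alpha}\right).$$
Here $\lambda_s=\min(1,\xi/\ln(e+N(s)))$ for an exploration parameter $\xi>0$. We allow arbitrary schedules for the temperature $\alpha=\alpha(N(s))>0$ and the entropy weight $\beta=\beta(N(s))\ge0$. After a trial the counts are updated, and the following backups are applied from the bottom of its path:
$$\hat Q(s,a)=R(s,a)+\sum_{s'}\hat p(s'|s,a)\hat V(s'),\qquad \hat V(s)=\max_a\hat Q(s,a),\tag{1}$$
$$\mathcal H_Q(s,a)=\sum_{s'}\hat p(s'|s,a)\,\mathcal H_V(s'),\tag{2}$$
$$\mathcal H_V(s)=\mathcal H(\pi(\cdot|s))+\sum_a\pi(a|s)\,\mathcal H_Q(s,a).\tag{3}$$
The function $\mathcal H$ is Shannon entropy in nats. Untried pairs have $\hat Q=\mathcal H_Q=0$, and new states have $\mathcal H_V=0$. The *greedy recommendation* of [7] maximises $\hat Q$ at each state of the search tree. BTS is the case $\beta=0$.

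### 2.3 Simple regret

The simple regret of a recommended policy is $\mathrm{reg}(\psi)=V^*-V^\psi$. For a family of search algorithms, let $n^*(S,\varepsilon)$ be the least $n$ for which some member of the family has $\mathbb E\,\mathrm{reg}(\psi)\le\varepsilon$ after $n$ trials on every MDP in $\mathfrak M_S$. The member may depend on $S$, $\varepsilon$ and $n$, and it may use any rule to turn its observations into a recommendation.

Asymptotic statements refer to the regime
$$S\to\infty,\qquad \varepsilon\le\varepsilon_0\ \text{ for a constant }\varepsilon_0<1,\qquad \ln(1/\varepsilon)\le S^{o(1)}.\tag{4}$$
This includes both constant $\varepsilon$ and $\varepsilon=1/\mathrm{poly}(S)$.

## 3 Limitations of entropy exploration

### 3.1 Decaying the entropy

A *lock* of length $\ell$ is a chain of $\ell$ states with two actions each. At each state one action continues and the other terminates, according to a secret in $\{0,1\}^\ell$. Continuing at all $\ell$ states earns reward $1$, and every other reward is zero. A lock has $2\ell+1$ states.

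**Proposition 3.1.** *Fix $\kappa_0<1$ and $m_0\ge1$. The family of DENTS algorithms with $\beta(m)\le\kappa_0\alpha(m)$ for all $m\ge m_0$ has $n^*(S,1/2)\ge e^{\Omega(S)}$. The bound already holds on locks.*

*Proof outline.* When $\beta/\alpha<1$, backup (3) stops increasing once the entropy passes a constant. The probability of continuing is then bounded away from one at almost every state of the lock (Appendix A.5). ∎

This covers BTS, and also the schedules $\beta(m)=\beta_{\rm init}/\ln(e+m)$ with fixed $\alpha$ and $\beta_{\rm init}$ used in [7]. It is consistent with the slow progress reported there on the 20-chain.

### 3.2 Arbitrary schedules and entropies

The next lower bound uses only three properties of the algorithm. Call an MCTS algorithm *entropy-guided*, with *profile* $\varphi:\mathbb N\to[0,\infty)$ satisfying $\varphi(1)=0$, if it keeps non-negative bonuses $b$ for which the following hold until it first observes a positive reward.

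1. Terminal states and untried pairs have bonus zero. Tried pairs have $b(s,a)=\sum_{s'}\hat p(s'|s,a)b(s')$.
2. At non-terminal states, $b(s)\le\max_a b(s,a)+\varphi(|\mathcal A(s)|)$. Equality holds if $s$ is expanded and all the $b(s,a)$ are equal.
3. If $b(s,a)\le b(s,a')$, then $\pi(a|s)\le\pi(a'|s)$.

DENTS is entropy-guided with $\varphi=\ln$, even if $\alpha$, $\beta$ and $\lambda_s$ depend on the whole history. So is its average-return version. MENTS is entropy-guided with $\varphi=\alpha\ln$, taking its soft values as bonuses. More generally, so is any search that backs up $\max_\nu\{\Phi(\nu)+\sum_a\nu(a)b(s,a)\}$ and samples from the maximiser mixed with the uniform distribution. Here $\Phi$ is any symmetric, strictly concave entropy that vanishes on point masses. This includes the Tsallis entropy search of [5].

**Theorem 3.2.** *In regime (4):*

*(a) the family of entropy-guided algorithms with $\varphi$ a multiple of $\ln$ has*
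$$\log_S n^*(S,\varepsilon)\ge(1-o(1))\big(2+\ln(1/\varepsilon)\big);$$

*(b) the family of all entropy-guided algorithms has*
$$\log_S n^*(S,\varepsilon)\ge(1-o(1))\big(1+\log_4(1/\varepsilon)\big).$$

*Proof outline.* Along a spine, the correct action competes with about $S^\delta$ decoys, each of entropy about $\ln S$. The choice among the actions adds only $\delta\ln S$ to the entropy. If the correct action ends the trajectory with probability about $\delta$, then the average in (2) cancels this gain. The correct action therefore never looks better than a decoy. Each level costs the search a factor $S^\delta$, but reduces the optimal value by a factor of only about $1-\delta$. After $\ln(1/\varepsilon)/\delta$ levels the total cost is $S^{\ln(1/\varepsilon)}$. A final stage costs a further $S^2$ (Appendix A.6). ∎

The construction uses large action sets to make the decoys attractive quickly. If the entropies do not have to be learned, two actions suffice, and the coefficient of $\ln(1/\varepsilon)$ is at least one for every entropy. Say that an algorithm has *exact bonuses* if it computes them from the true tree and transition probabilities, without using the rewards. That is, properties 1–3 hold with $p$ in place of $\hat p$ and with every pair regarded as tried.

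**Proposition 3.3.** *In regime (4), the family of algorithms with exact bonuses and any profile has $\log_S n^*(S,\varepsilon)\ge(1-o(1))(1+\ln(1/\varepsilon))$. The bound already holds with two actions per state and at most two successors per action.*

The proof is in Appendix A.6.

## 4 Boltzmann search without decay

### 4.1 DENTS with a persistent entropy weight

We now show that the exponential behaviour disappears when $\beta\ge\alpha$. The search itself is unchanged from [7].

To obtain the exact exponent, we also consider a recommendation that ignores poorly sampled parts of the tree. Fix $\eta\in(0,1]$ and put $\Lambda=3\ln(2Sn)$. Give a tried pair the weight $\Lambda\hat B(s,a)/N(s,a)$, where $\hat B(s,a)$ is its number of observed successors. Give an untried pair infinite weight. Retain a pair if the weights on the path from the root, including its own, sum to at most $\eta^2$. The *cautious recommendation* maximises the expected reward collected on retained pairs under $\hat p$. It is computed by one pass of Bellman backups.

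**Theorem 4.1.** *Run DENTS with $\alpha(m)\ge\alpha_0>0$ and $\alpha(m)\le\beta(m)\le\kappa\,\alpha(m)$ for all $m$, and with $\xi\le1/(H(2+\ln S))$. Put $h=\kappa(\ln S+1/\alpha_0+1)$. For every MDP in $\mathfrak M_S$, every $n\ge1$ and every $u\ge1$, the cautious recommendation satisfies*
$$\mathbb E\,\mathrm{reg}(\psi)\le e^{1-u}+3\eta+\frac{2S\Lambda^2e^{uh}}{n\eta^2}.$$
*The greedy recommendation satisfies the same bound multiplied by two.*

*Proof outline.* Fix any deterministic policy, and charge it $\ln(1/\pi(a|s))$ for each of its actions. The backups imply that its expected remaining charge is at most $h$ from every state. Markov's inequality at the root alone would give a complexity of $S^{O(1/\varepsilon)}$. Because the bound holds from every state, however, the total charge has an exponential tail and exceeds $uh$ with probability at most $e^{1-u}$. Outside that event, DENTS reproduces the policy's actions with probability at least $e^{-uh}$. It therefore keeps reaching poorly sampled pairs, which can happen only $S\Lambda^2/\eta^2$ times (Appendices A.2–A.4). ∎

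Together with Proposition 3.1, this gives a threshold. For constant $\alpha$ and $\beta$ and suitably small $\xi$, DENTS is polynomial at every fixed accuracy if $\beta\ge\alpha$, and exponential if $\beta<\alpha$.

### 4.2 Optimistic Entropy Tree Search

Theorem 3.2 relies on entropy being diluted by the average in (2). *Optimistic ENtropy Tree Search* (OENTS) is DENTS with that backup replaced by
$$\mathcal H_Q(s,a)=\max\{\mathcal H_V(s'):\ \hat p(s'|s,a)>0\}.\tag{5}$$

**Theorem 4.2.** *Run OENTS with $\alpha=\beta=H$ and $\xi\le1/(H(2+\ln S))$. On every MDP in $\mathfrak M_S$, the greedy recommendation satisfies*
$$\mathbb E\,\mathrm{reg}(\psi)\le36\,(S^2\Lambda^2/n)^{1/3}.$$

*Proof outline.* With (5), the charges telescope along every path instead of only in expectation, so the tail term disappears (Appendix A.4). ∎

OENTS and DENTS coincide on deterministic MDPs. The term $\ln(1/\varepsilon)$ in the exponent of DENTS is thus caused entirely by random transitions.

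### 4.3 Limitations and benefits

Our results have four limitations: (1) $S$ counts the states of the tree, which can be many more than those of an MDP in which trajectories merge; (2) we do not treat learned initial values or the signed two-player entropy of [7]; (3) the proof of Theorem 3.2 uses large action sets and the addition of one state per trial; and (4) Theorem 4.2 is only meant to establish a polynomial bound, and we do not claim that its exponents are optimal.

On the positive side, the upper bounds have no dependence on the depth, the value gaps or the smallest transition probability. They also give a direct rule for setting parameters: keep $\beta=\alpha$ and keep the uniform mixing small.

## 5 Results

The two bounds combine to give the main result.

**Theorem 5.1.** *In regime (4), the family of all DENTS algorithms has*
$$n^*(S,\varepsilon)=S^{(1+o(1))(2+\ln(1/\varepsilon))}.$$
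*This is attained by $\alpha=\beta=1$ with the cautious recommendation. With the greedy recommendation, $S^{(1+o(1))(2+\ln(2/\varepsilon))}$ trials suffice. For fixed $x>0$, the least worst-case expected simple regret of the family after $\lceil S^x\rceil$ trials tends to $\min(1,e^{2-x})$.*

*Proof.* The lower bound is Theorem 3.2(a). For the upper bound, use Theorem 4.1 with $\alpha=\beta=1$, so that $h=\ln S+2$. Put $\zeta=1/\ln S$ and $\eta=\zeta\varepsilon/6$, and choose $u$ with $e^{1-u}=(1-\zeta)\varepsilon$. The regret is at most $\varepsilon$ once
$$n\ge144\,S\Lambda^2e^{uh}/(\zeta\varepsilon)^3.$$
Since $u=1+\ln(1/\varepsilon)+o(1)$, this holds with $\log_S n=(1+o(1))(2+\ln(1/\varepsilon))$. For the greedy recommendation, replace $\varepsilon$ by $\varepsilon/2$.

For the last claim, Theorem 3.2(a) shows that the regret eventually exceeds every fixed $\varepsilon<\min(1,e^{2-x})$. If $x>2$, Theorem 4.1 with $\eta=1/\ln S$ bounds its limit superior by $e^{1-u}$ for every $u\in[1,x-1)$. If $x\le2$, the trivial bound of one suffices. ∎

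| Search | Worst-case number of trials |
|---|---|
| BTS, or DENTS with a fixed schedule having $\limsup\beta/\alpha<1$ | $e^{\Omega(S)}$ at $\varepsilon=1/2$ |
| DENTS, best schedule | $S^{(1+o(1))(2+\ln(1/\varepsilon))}$ |
| Best entropy-guided algorithm | $S^{\Theta(1+\ln(1/\varepsilon))}$ |
| OENTS | $\tilde O(S^2/\varepsilon^3)$ |

## 6 Related work

The closest work is that of Painter et al. [7]. Besides the bounds discussed above, they outline a proof that MENTS is either inconsistent or exponentially slow. That example counts states after merging trajectories and relies on the soft recommendation of MENTS, so it does not apply to DENTS. The analyses of MENTS [4] and of convex-regularised search [5, 6] give convergence rates in $n$, but no bound polynomial in the size of the tree. Grill et al. [10] estimate the entropy-regularised value with a generative model, whereas our objective is unregularised. Dann et al. [11] give conditions under which myopic exploration is efficient.

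The quantity backed up in (2) and (3) is the causal entropy of the policy [12]. It differs from the entropy of state visitations, which is known to support efficient exploration [13, 14]. Polynomial exploration by count-based methods is classical [15]. Exploration guided by the size or structure of subtrees appears in [16, 17], and OENTS is close in spirit to these. Its purpose here is to identify the step at which DENTS loses polynomiality.

Our upper bound uses two established ideas. Counting visits to insufficiently sampled pairs follows Kearns and Singh [15]. Lemma A.2 is a classical inequality for increasing processes with bounded potential, associated with Khas'minskii, John–Nirenberg and Garsia [18, 19, 20]. Our contribution is to show that this inequality governs entropy exploration, and that no schedule improves on its constant.

## 7 Conclusion

Entropy reduces the worst-case cost of Boltzmann tree search from exponential to $S^{(1+o(1))(2+\ln(1/\varepsilon))}$, provided that its weight does not fall below the temperature. No entropy-guided algorithm is polynomial in both $S$ and $1/\varepsilon$, while taking a maximum over successors in the entropy backup is enough to make the search so.

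Two questions remain. The first is the exact additive constant for the greedy recommendation, which we have placed between $2$ and $2+\ln2$. The second is whether Theorem 3.2 holds with two actions per state when the entropies are learned.

## Appendix A: Proofs

Sections A.1 and A.2 introduce notation and two standard inequalities. Section A.3 reduces simple regret to a coverage property, which Section A.4 verifies for DENTS and OENTS. Sections A.5 and A.6 prove the lower bounds.

### A.1 The empirical process

Fix the search tree after some number of trials, and a deterministic policy $\sigma$. The *empirical process* of $\sigma$ starts at $s_0$. At a state $s$ it moves according to $\hat p(\cdot|s,\sigma(s))$ if $(s,\sigma(s))$ has been tried, and otherwise it stops. It visits only states of the search tree.

Define the *charge* of a state by
$$c(s)=\begin{cases}\ln\big(1/\pi(\sigma(s)|s)\big)&\text{if $s$ is expanded,}\\0&\text{otherwise.}\end{cases}$$
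The *total charge* is the sum over the visited states, including the last. For $K\ge1$, a search has *coverage* $(K,\gamma)$ if, after every possible history and for every $\sigma$, the total charge exceeds $\ln K$ with probability at most $\gamma$.

### A.2 Preliminaries

**Lemma A.1.** *For $t\le n$, let $\mathcal E_t$ be the event that after $t$ trials every tried pair satisfies*
$$\mathrm{KL}\big(\hat p(\cdot|s,a)\,\|\,p(\cdot|s,a)\big)\le\Lambda\hat B(s,a)/N(s,a).$$
*Then $\Pr(\mathcal E_t)\ge1-1/n$.*

*Proof.* Generate the successive outcomes of each pair in advance. The empirical distribution of its first $m$ outcomes equals a given $\nu$ with probability at most $e^{-m\,\mathrm{KL}(\nu\|p)}$ [21, Theorem 11.1.4]. For $m\le n$, there are at most $(Sn)^j$ possible empirical distributions with support size $j$. For a given pair and $m$, the inequality therefore fails with probability at most
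$$\sum_{j\ge1}(Sn\,e^{-\Lambda})^j\le\frac1{4S^2n^2}.$$
Take a union bound over at most $S$ pairs and $n$ values of $m$. ∎

**Lemma A.2.** *Consider a Markov process of bounded length with state charges $c(s)\ge0$. Suppose that from every state the expected remaining charge, including that of the state itself, is at most $h$. Then the total charge $X$ satisfies $\Pr(X>uh)\le e^{1-u}$ for every $u\ge1$.*

*Proof.* For $y\ge0$, let $F(y)=\mathbb E(X-y)_+$. Let $\tau$ be the first time at which the accumulated charge, including that of the current state, exceeds $y$. This is a stopping time, and it is finite exactly when $X>y$. On that event, $X-y$ is at most the charge incurred from time $\tau$ onwards. Hence $F(y)\le h\Pr(X>y)$.

The function $F$ is absolutely continuous, with $F'(y)=-\Pr(X>y)$ almost everywhere. Thus $F'\le-F/h$, and $F(y)\le F(0)e^{-y/h}\le he^{-y/h}$. Finally,
$$h\Pr(X>uh)\le F((u-1)h)\le he^{1-u}.\qquad∎$$

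### A.3 Simple regret

**Lemma A.3.** *Suppose that a search uses the value backups (1) and has coverage $(K,\gamma)$. Then its cautious recommendation has expected simple regret at most*
$$\gamma+3\eta+\frac{2S\Lambda^2K}{n\eta^2},$$
*and its greedy recommendation has at most twice this.*

*Proof.* Let $B(s,a)$ be the true number of successors of a pair. After $t$ trials, call a pair *trusted* if the quantities $\Lambda B/N$ along the path from the root, including its own, sum to at most $\eta^2$. A zero count contributes infinity. The set $U_t$ of trusted pairs increases with $t$. Since $\hat B\le B$, the set $U_n$ is contained in the set $\hat U$ retained by the cautious recommendation.

Let $w_t$ be the largest probability, over deterministic policies in the true MDP, of selecting a pair outside $U_t$. Then $w_t\ge w_n$ for $t\le n$.

*Step 1: the empirical process is accurate on trusted pairs.* Follow a deterministic policy $\sigma$ until a terminal state, or until the first state $s$ with $(s,\sigma(s))\notin U_t$. On $\mathcal E_t$, the transition divergences along any such path sum to at most $\eta^2$. By the chain rule for KL divergence and Pinsker's inequality, the laws of this stopped path under $\hat p$ and $p$ are within $\eta$ in total variation. On $\mathcal E_n$, the same holds with $\hat U$ in place of $U_t$.

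*Step 2: few trials escape.* Say that trial $t+1$ *escapes* if it selects a pair outside $U_t$. For such a trial, the quantities $\min(1,\Lambda B/N)$ over its pairs sum to at least $\eta^2$, with counts taken before the trial. Over all $n$ trials, a fixed pair contributes at most $1+\Lambda B(1+\ln n)$ to these sums. There are at most $S$ pairs, their values of $B$ sum to at most $S$, and $1+\Lambda(1+\ln n)\le\Lambda^2$. Hence at most $S\Lambda^2/\eta^2$ trials escape.

*Step 3: trials escape when $w_t$ is large.* Condition on a history of $t$ trials in $\mathcal E_t$, and let $\sigma$ attain $w_t$. Let $Y$ be the set of non-terminal states at which the path of Step 1 can stop. Write $p(s)$ for the product of the transition probabilities leading to $s$, so that $\sum_{s\in Y}p(s)=w_t$.

Let $Y'\subseteq Y$ consist of the states that belong to the search tree and whose accumulated charge, including their own, is at most $\ln K$. By coverage, the stopped path ends in $Y\setminus Y'$ with probability at most $\gamma$ under $\hat p$. Step 1 then gives
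$$\sum_{s\in Y'}p(s)\ge w_t-\gamma-\eta.$$

For $s\in Y'$, the next trial reaches $s$ and selects an untrusted pair there with probability at least $p(s)/K$. If $s$ is expanded, this follows because the charges account for all the actions up to and including $\sigma(s)$. If it is not, then every pair at $s$ is untrusted. These events are disjoint for different $s$. The trial therefore escapes with probability at least $(w_t-\gamma-\eta)/K$.

Take expectations, sum over $t<n$, and use Lemma A.1 and Step 2. This gives
$$\mathbb E\,w_n\le\gamma+\eta+\frac1n+\frac{S\Lambda^2K}{n\eta^2}.\tag{6}$$

*Step 4: recommendations.* Assume $\mathcal E_n$. Let $J(\sigma)$ and $\hat J(\sigma)$ be the expected reward collected on $\hat U$ under $p$ and $\hat p$ respectively. Then $|J(\sigma)-\hat J(\sigma)|\le\eta$ and $J(\sigma)\le V^\sigma\le J(\sigma)+w_n$. The cautious recommendation maximises $\hat J$, so its regret is at most $w_n+2\eta$.

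The greedy recommendation maximises the value $\hat V^\sigma$ of the empirical process, where an unexpanded state pays its initial value and an untried pair pays zero. Define two functions of the path stopped on leaving $U_n$. Let $g_-$ be the reward collected on that path. Let $g_+$ equal $g_-$ if the path ends at a terminal state, and $1$ otherwise. Both take values in $[0,1]$, and
$$\mathbb E_p g_-\le V^\sigma\le\mathbb E_p g_+,\qquad \mathbb E_{\hat p}\,g_-\le\hat V^\sigma\le\mathbb E_{\hat p}\,g_+,\qquad \mathbb E_p(g_+-g_-)\le w_n.$$
Step 1 gives $|\hat V^\sigma-V^\sigma|\le w_n+\eta$ for every $\sigma$. The greedy recommendation thus has regret at most $2w_n+2\eta$, however it is completed outside the search tree.

Add $1/n$ for the failure of $\mathcal E_n$, apply (6), and use $S\Lambda^2K/\eta^2\ge2$ to obtain both claims. ∎

### A.4 DENTS and OENTS results

**Lemma A.4.** *Under the parameter conditions of Theorem 4.1, and with either entropy backup (2) or (5), we have $\mathcal H_V\le\ln S$. Moreover, for every expanded state $s$ and every action $a$,*
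$$\ln\frac1{\pi(a|s)}\le\kappa\left(\frac{\hat V(s)-\hat Q(s,a)}{\alpha_0}+\mathcal H_V(s)-\mathcal H_Q(s,a)+\frac1H\right).\tag{7}$$

*Proof.* For a distribution $\nu$ on $\mathcal A(s)$, put
$$G(\nu)=\mathcal H(\nu)+\sum_a\nu(a)\mathcal H_Q(s,a).$$
Then $0\le G(\nu)\le\ln\sum_ae^{\mathcal H_Q(s,a)}$. Under either backup, $\mathcal H_Q(s,a)$ is at most the largest entropy value of a successor. By induction from the leaves, $G(\nu)$ is at most the logarithm of the number of terminal states below $s$. In particular $G(\nu)\le\ln S$, and $\mathcal H_V(s)=G(\pi)\le\ln S$.

Since $G$ is concave and non-negative, $G(\pi)\ge(1-\lambda_s)G(\rho)$. Therefore
$$G(\rho)\le\mathcal H_V(s)+\lambda_s\ln S.\tag{8}$$

Let $\kappa_s=\beta/\alpha\in[1,\kappa]$ be the current ratio at $s$, and put $z_a=\hat Q(s,a)/\alpha+\kappa_s\mathcal H_Q(s,a)$. As $\rho\propto e^z$,
$$\ln\frac1{\rho(a|s)}=\mathcal H(\rho)+\sum_{a'}\rho(a'|s)z_{a'}-z_a\le\kappa_s\left(\frac{\hat V(s)-\hat Q(s,a)}{\alpha_0}+G(\rho)-\mathcal H_Q(s,a)\right).$$
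The inequality uses $\mathcal H(\rho)\le\kappa_s\mathcal H(\rho)$, which is where $\beta\ge\alpha$ is needed. The left side is non-negative, so $\kappa_s$ may be replaced by $\kappa$.

Finally, $\lambda_s\le\xi\le1/2$ gives $\ln(1/\pi)\le\ln(1/\rho)+2\lambda_s$. Combine this with (8) and $\lambda_s(2+\ln S)\le1/H$. ∎

**Proof of Theorem 4.1.** For a state of the search tree at depth $d(s)$, define
$$\Psi(s)=\kappa\left(\mathcal H_V(s)+\frac{\hat V(s)}{\alpha_0}+1-\frac{d(s)}H\right).$$
Since $0\le\hat V\le1$, we have $0\le\Psi\le h$.

Fix $\sigma$ and write $a=\sigma(s)$. If $(s,a)$ is tried, then (1), (2), (7) and $R\ge0$ give
$$c(s)\le\Psi(s)-\sum_{s'}\hat p(s'|s,a)\Psi(s').$$
Otherwise the process stops at $s$, and $c(s)\le\Psi(s)$, either by (7) or because $c(s)=0$. The expected remaining charge from $s$ is therefore at most $\Psi(s)\le h$. By Lemma A.2, DENTS has coverage $(e^{uh},e^{1-u})$. Now apply Lemma A.3. ∎

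**Proof of Theorem 4.2.** With $\kappa=1$ and $\alpha_0=H$, inequality (7) gives
$$c(s)\le\mathcal H_V(s)-\mathcal H_Q(s,\sigma(s))+2/H$$
at each expanded state. By (5), $\mathcal H_Q(s,\sigma(s))\ge\mathcal H_V(s')$ for every observed successor $s'$. The total charge is therefore at most $\ln S+2$ on every path, so OENTS has coverage $(e^2S,0)$.

Put $\eta=(S^2\Lambda^2/n)^{1/3}$. If $\eta>1$ the claim is trivial. Otherwise Lemma A.3 bounds the regret by $(6+4e^2)\eta\le36\eta$. ∎

### A.5 Decaying entropy results

**Proof of Proposition 3.1.** Take a lock of length $2k$, where $k=\lfloor(S-1)/4\rfloor$, with a uniformly random secret. Consider the search until some trial or rollout passes the first $k$ states. During this time all values $\hat Q$ are zero.

Each lock state other than $s_0$ is added to the search tree by a separate trial. Hence all but the deepest $m_0$ lock states in the tree have $N(s)\ge m_0$. At such a state, let $y$ be the entropy value of the continuing action and let $r$ be the probability of the terminating action. The terminating action has entropy value zero, so $r\ge e^{-\kappa_0y}/2$. Binary entropy is at most $r\ln(1/r)+r$, and so
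$$\mathcal H_V(s)\le r(\kappa_0y+2)+(1-r)y=y+r\big(2-(1-\kappa_0)y\big).$$
This is at most $y$ when $y\ge2/(1-\kappa_0)$. At every state we also have $\mathcal H_V(s)\le y+\ln2$. By induction from the deepest state, all entropy values are at most
$$\bar h=\max\big(m_0,\ 1+2/(1-\kappa_0)\big).$$

The probability of continuing is therefore at most $\bar p=1-e^{-\bar h}/2$ at all but $m_0$ states. This includes the steps of a rollout, since $\bar p\ge1/2$. The first $k$ states are passed within $n$ trials with probability at most $n\bar p^{\,k-m_0}$.

If they are not passed, the observations are independent of the last $k$ bits of the secret. Averaged over the secret, the regret is thus at least $1-n\bar p^{\,k-m_0}-2^{-k}$. For this to be at most $1/2$ we need $n\ge e^{\Omega(S)}$. ∎

### A.6 Results for entropy-guided search

The hard MDP has integer parameters $D\ge0$ and $A,M,C,k\ge2$, and a probability $q$. A *corridor* is a deterministic path of $k$ states with one action each.

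- The initial state is $x_1$. For $1\le i\le D$, the state $x_i$ has $A-1$ *decoy* actions and one *forward* action.
- Each decoy action leads to its own state with $M$ actions, all of which terminate.
- The forward action at $x_i$ terminates with probability $1-q$. With probability $q$ it *survives* and enters a corridor leading to $x_{i+1}$.
- The state $x_{D+1}$ has $M$ actions. One is *special* and the others terminate.
- The special action enters one of $C$ corridors, chosen uniformly. Each leads to a lock of length $2k$, and all the locks share one secret.

The only rewards are those of the locks, so $V^*=q^D$. The number of states is at most
$$D\big(A(M+1)+k\big)+M+C(5k+1).\tag{9}$$

**Lemma A.5.** *Suppose that (9) is at most $S$, and that $q<q'$ with $q'(\varphi(M)+\varphi(A))\le\varphi(M)$. For every entropy-guided algorithm with profile $\varphi$ and every recommendation rule, some secret gives*
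$$\mathbb E\,\mathrm{reg}(\psi)\ge q^D\left(1-\frac n{A^DMC}-\theta\right),\qquad \theta=S\left((k+5)2^{-k}+e^{-2k(q'-q)^2}\right).$$

*Proof.* Draw the secret uniformly. Selections and corridor entries below refer to trials and not to rollouts. Stop the search after the first trial in which one of the following *failures* occurs.

- **F1.** At some $x_i$, the forward action is selected $k$ times before some decoy action is selected twice.
- **F2.** For some $i$ and some $m\ge k$, more than $q'm$ of the first $m$ forward selections at $x_i$ survive.
- **F3.** One of the last $C$ corridors is entered $k$ times.
- **F4.** A rollout passes the first $k$ states of a lock.
- **F5.** The special action is selected $C$ times.

Before a failure, no lock state is in the search tree and no positive reward has been observed. Properties 1–3 therefore apply. We bound the probability of each failure within the first $n$ trials of the stopped search.

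*F1.* While the forward action at $x_i$ has been selected fewer than $k$ times, $x_{i+1}$ is not in the search tree. Since $\varphi(1)=0$, the forward bonus is then zero. By property 3, the forward action is no more likely than any fixed decoy. Among the selections of these two actions, F1 requires one of $k+1$ patterns, each containing $k$ forward selections. Its total probability is at most $DA(k+1)2^{-k}$.

*F2.* Put $\Delta=q'-q$, and let $Z_m$ count the survivals in the first $m$ forward selections at $x_i$. By Hoeffding's lemma, $\exp(4\Delta(Z_m-qm)-2\Delta^2m)$ is a supermartingale. Under F2 it reaches $e^{2k\Delta^2}$ for some $i$. The maximal inequality bounds the total probability by $De^{-2k\Delta^2}$.

*F3.* The stopped search selects the special action at most $C$ times. The probability is therefore at most $C\binom CkC^{-k}\le2C\,2^{-k}$.

*F4.* There are at most $S$ rollouts, and each starts outside the locks. The probability is at most $S2^{-k}$.

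*F5.* A trial can select the special action only if $x_{D+1}$ is already in the search tree. In that case every forward action has been selected more than $k$ times. Since F1 has not occurred, every decoy state is expanded, and every decoy action has bonus exactly $\varphi(M)$.

All actions at $x_{D+1}$ have bonus zero, so $b(x_{D+1})\le\varphi(M)$. Suppose inductively that $b(x_{i+1})\le\varphi(M)+\varphi(A)$. The same bound holds along the corridor leading to $x_{i+1}$. Since F2 has not occurred, the forward bonus at $x_i$ is at most
$$q'\big(\varphi(M)+\varphi(A)\big)\le\varphi(M).$$
Property 2 then gives $b(x_i)\le\varphi(M)+\varphi(A)$, which continues the induction.

By property 3, each forward action has probability at most $1/A$, and the special action has probability $1/M$. The expected number of special selections in the stopped search is thus at most $n/(A^DM)$. By Markov's inequality, F5 has probability at most $n/(A^DMC)$.

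If there is no failure, the observations are independent of the last $k$ bits of the secret. The recommended policy then has average value at most $q^D2^{-k}$. Adding the five bounds and this last term, and using $DA\le S$ and $C\le S$, proves the inequality on average over the secret. It therefore holds for some secret. ∎

**Proof of Theorem 3.2.** Fix a small $\delta>0$ with $(1+\delta)\varepsilon_0\le1$, and put $k=\lceil\ln^2S\rceil$.

For (a), take
$$A=\lfloor S^\delta\rfloor,\qquad M=C=\lfloor S^{1-2\delta}\rfloor,\qquad q'=\frac{\ln M}{\ln(AM)},\qquad q=1-\delta-3\delta^2.$$
Here $q'\to(1-2\delta)/(1-\delta)\ge q+\delta^2$. For (b), take
$$A=M=\lfloor S^{1/2-\delta}\rfloor,\qquad C=\lfloor S^{1-\delta}\rfloor,\qquad q'=\tfrac12,\qquad q=\tfrac12-\delta.$$
In each case, $q'(\varphi(M)+\varphi(A))\le\varphi(M)$ for all the profiles concerned.

Let $D$ be the largest integer with $q^D\ge(1+\delta)\varepsilon$. By (4), $D\le S^{o(1)}$, so (9) is at most $S$ for large $S$. Also $\theta\to0$. If $n\le(\delta/4)A^DMC$ and $S$ is large, Lemma A.5 gives regret at least $(1+\delta)(1-\delta/2)\varepsilon>\varepsilon$. Hence
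$$n^*(S,\varepsilon)>\frac\delta4A^DMC,\qquad D\ge\frac{\ln(1/\varepsilon)-\delta}{\ln(1/q)}-1.$$

In (a), $\ln(1/q)=\delta(1+O(\delta))$. For large $S$ this gives
$$\log_S n^*\ge(1-O(\delta))(\delta D+2)\ge(1-O(\delta))\big(2+\ln(1/\varepsilon)\big).$$
In (b), $\ln(1/q)=(1+O(\delta))\ln2$, and so
$$\log_S n^*\ge(1-O(\delta))\frac{D+3}2\ge(1-O(\delta))\big(1+\log_4(1/\varepsilon)\big).$$
Since $\delta$ is arbitrarily small, both claims follow. ∎

**Proof of Proposition 3.3.** Fix $\delta$ as above. Put $d=\lfloor(1-\delta)\log_2S\rfloor$ and $q=d/(d+1)$, and let $D$ be the largest integer with $q^D\ge(1+\delta)\varepsilon$.

For $i\le D$, give $x_i$ one decoy action, which leads to a complete binary decision tree of depth $d$. Its forward action leads to $x_{i+1}$ with probability $q$ and otherwise terminates. Let $x_{D+1}$ be the root of one more such tree. Place reward $1$ on one of the $2^d$ final actions of this last tree, chosen uniformly. There are at most $(D+1)2^{d+1}+2D\le S$ states for large $S$.

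By property 2, each complete tree has bonus $d\varphi(2)$. By induction, $b(x_i)\le(d+1)\varphi(2)$ and every forward bonus is at most $d\varphi(2)$. Each forward action thus has probability at most $1/2$, in rollouts as well as in trials.

Run the algorithm with all rewards set to zero. In expectation it reaches at most $n2^{-D}$ final actions of the last tree. Its run on the actual MDP is identical until it takes the rewarded action. Averaged over the position of the reward, its regret is therefore at least
$$q^D\big(1-n2^{-D-d}-2^{-d}\big).$$
For large $S$ this exceeds $\varepsilon$ whenever $n\le(\delta/4)2^{D+d}$. Since $\ln(1/q)\le1/d$, we have $D\ge d(\ln(1/\varepsilon)-\delta)-1$. Hence $\log_S n^*\ge(1-O(\delta))(1+\ln(1/\varepsilon))$, and $\delta$ is arbitrarily small. ∎
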